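# CLIPPED ZEROTH-ORDER DESCENT SELF-AVERAGES BEYOND THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clipped zeroth-order (ZO) descent keeps fluctuating at a finite amplitude when the step size is too large for linear stability. The existing description of this state is a covariance balance that rests on a self-averaging assumption and is known to attract only locally. We remove the assumption and analyze the random iterates on a quadratic. Our main result is that, for batch clipping with $\eta\operatorname{Tr}H\ge2+\varepsilon$ and large effective rank $R=\operatorname{Tr}H/\lambda_1$, the true covariance converges from every nonzero initialization to within a factor $1\pm K/R$ of the predicted balance in every direction. The constant depends only on $\varepsilon$, so the bound is uniform in the dimension, condition number, step size and clipping threshold. The rate $1/R$ is optimal. We also determine, for both batch and per-sample clipping, exactly when a nonzero stationary state exists. It never appears at the mean-square threshold, where the closed dynamics place it.

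## 1 INTRODUCTION

Unclipped ZO gradient descent loses mean-square stability at a step size $\eta_0^\star$ close to $2/\operatorname{Tr}H$ (Song et al., 2026). Anonymous (2026) observed that clipped ZO training operates well beyond this edge and explained the observation by a nonlinear covariance balance. Their main result (Theorem 4.3) gives a unique nonzero stationary covariance $W^\star$ for every $\eta>\eta_0^\star$. Their Theorem 4.4 gives local attraction under two further conditions.

Both theorems concern a deterministic surrogate. It is obtained by replacing the random gradient norm inside the clipping moments with its root mean square (their Assumption 4.2), and the error of this replacement is not estimated. Ordinary concentration arguments do not justify it. The origin is always a second stationary state, so one must show that the iterates seldom linger near it. Different eigendirections also equilibrate on arbitrarily different time scales.

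Does the algorithm reach the predicted balance, and how accurately? We answer both questions for the exact clipped recursion.

**Contributions.**

- **The balance holds without a closure.** Theorem 4.1 bounds the relative error of $W^\star$ by $K/R$ in the semidefinite order, for every spectrum of large effective rank. It also proves the assumed self-averaging identities to this accuracy at stationarity.
- **The rates are sharp.** For every such spectrum, the relative variance of the squared gradient norm has exact order $\operatorname{Tr}H^2/(\operatorname{Tr}H)^2$. The covariance error $1/R$ is attained (Proposition 4.2).
- **Existence has an exact criterion, and attraction is global.** Under batch or per-sample clipping, a nonzero stationary law exists precisely when a Lyapunov exponent is positive. It is then unique and attracts every nonzero initialization (Theorem 3.1). On an interval above $\eta_0^\star$, the iterates still converge to zero (Proposition 3.2).

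**Related work.** After a change of variables, batch-clipped ZO descent is a noiseless least-mean-squares filter with a saturated error. For such filters, the mean-square threshold appears in Feuer & Weinstein (1985), and boundedness of the sign limit in Gersho (1984). The steady-state analyses of Bershad (1988) and Al-Naffouri & Sayed (2001) use closures similar to the one removed here.

The closest rigorous result is that of Marshall et al. (2024), building on Collins-Woodfin et al. (2023). They approximate the risk of clipped SGD to order $\log R/\sqrt R$ over a finite horizon, with a constant that grows exponentially in the rescaled horizon. Our bounds hold at stationarity and control the whole covariance in relative terms. Li et al. (2025) obtain stationarity of high-dimensional SGD by coupling trajectories. A globally contracting coupling is impossible here, since there are two stationary laws.

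The principle that a Lyapunov exponent decides persistence away from a common fixed point is established in other models (Baxendale, 1991; Benaïm & Strickler, 2019; Nguyen & Strickler, 2020). Chemnitz & Engel (2024) use it for local stability of SGD. Theorem 3.1 adapts this principle to clipping. The main new work is Theorem 4.1.

## 2 PRELIMINARIES

Let $d\ge2$, $H_i\succeq0$ and $H=n^{-1}\sum_{i=1}^nH_i\succ0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. On quadratic sample losses with a common minimizer, the displacement obeys

$$\delta_{t+1}=F(\delta_t,u_t):=\delta_t-\eta S(\delta_t,u_t)u_t,\qquad S(\delta,u)=\frac1n\sum_i\operatorname{clip}_C(u^\top H_i\delta).\tag{1}$$

Here the $u_t\sim\mathcal N(0,I_d)$ are independent, and $\operatorname{clip}_C$ is the projection onto $[-C,C]$. Batch clipping is the case $n=1$. We take $\delta_0$ deterministic and write

$$W_t=\mathbb E[\delta_t\delta_t^\top],\qquad\omega=\eta\operatorname{Tr}H,\qquad R=\frac{\operatorname{Tr}H}{\lambda_1},\qquad\sigma^2=\frac{\operatorname{Tr}H^2}{(\operatorname{Tr}H)^2}\le\frac1R.$$

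### 2.1 The closed covariance balance

For $\zeta\sim\mathcal N(0,1)$ with density $\phi$, define

$$p(\kappa)=\Pr(|\zeta|<\kappa),\qquad\mu_2(\kappa)=\mathbb E\min(\zeta^2,\kappa^2),\qquad\mu_4(\kappa)=\mathbb E[\zeta^2\min(\zeta^2,\kappa^2)].$$

Put $\gamma=\mu_2/p$ and $\beta=\eta(\mu_4-\mu_2)/(2p)$. The function $\gamma$ increases from $0$ to $1$.

The mean-square threshold $\eta_0^\star<1/\lambda_1$ solves $\sum_j\eta\lambda_j/(1-\eta\lambda_j)=2$. For $\eta>\eta_0^\star$, the closed batch balance of Anonymous (2026, Theorem 4.3) is

$$W^\star=\frac{\eta\gamma(\kappa^\star)C^2}{2(\kappa^\star)^2}H^{-1}\big(I-\beta(\kappa^\star)H\big)^{-1},\qquad\eta\gamma(\kappa^\star)\sum_j\frac{\lambda_j}{1-\beta(\kappa^\star)\lambda_j}=2,\tag{2}$$

where $\kappa^\star$ is the unique root with $\beta(\kappa^\star)\lambda_1<1$.

### 2.2 Pathwise stability of the origin

When no score is clipped, (1) multiplies $\delta$ by $A(u)=I-\eta uu^\top H$. For independent copies $A_t$ of this matrix, the top Lyapunov exponent is

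$$\Lambda(\eta)=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|A_t\cdots A_1\|.$$

It depends only on $\eta H$.

## 3 THE LYAPUNOV EXPONENT DECIDES WHETHER A BALANCE EXISTS

We first identify the state with which $W^\star$ should be compared.

**Theorem 3.1 (Existence and global attraction; batch or per-sample).** *Let $\delta_0\ne0$.*

1. *If $\Lambda>0$, then (1) has exactly one stationary law $\pi$ with $\pi(\{0\})=0$, and all its moments are finite. With $W_\infty=\mathbb E_\pi[\delta\delta^\top]$, there are $\theta<1$ and $K(\delta_0)<\infty$ such that*
$$\|\operatorname{Law}(\delta_t)-\pi\|_{\rm TV}+\|W_t-W_\infty\|\le K(\delta_0)\theta^t.$$
*Time averages of any $\pi$-integrable function converge almost surely to its $\pi$-mean.*
2. *If $\Lambda\le0$, the only stationary law is the point mass at zero, and $t^{-1}\sum_{k<t}W_k\to0$. If $\Lambda<0$, then $\delta_t\to0$ almost surely and $W_t\to0$.*

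The criterion is thus the same for both clipping rules and for every $C$. For the per-sample rule, it needs none of the isotropy, monotonicity or cone conditions that Anonymous (2026, Proposition 4.5 and Theorem 4.6) impose on the closed map.

**Proposition 3.2 (Location of the transition).** *For every $H$ there is $\eta_1>\eta_0^\star$ such that $\Lambda<0$ on $(0,\eta_1)$. There is an absolute constant $K_0$ such that $\Lambda>0$ whenever $\omega\ge2+K_0\sigma^2$.*

On $(\eta_0^\star,\eta_1)$ we have $W^\star\ne0$ but $W_t\to0$. Any theorem validating (2) therefore needs some margin above the mean-square edge.

## 4 BATCH CLIPPING: FROM AN ASSUMED CLOSURE TO A PROVED BALANCE

For $\omega>2$, let $\bar\kappa$ solve $\omega\gamma(\bar\kappa)=2$, and put $\bar r=C/\bar\kappa$.

**Theorem 4.1 (Self-limiting batch-ZO balance without closure).** *For every $\varepsilon>0$ and $q\ge2$ there are constants $R_0,K$, depending only on $(\varepsilon,q)$, with the following property. Suppose $n=1$, $\omega\ge2+\varepsilon$ and $R\ge R_0$. Then part 1 of Theorem 3.1 applies, and its stationary law satisfies:*

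1. *(Covariance.)*
$$(1-K/R)\,W^\star\preceq W_\infty\preceq(1+K/R)\,W^\star.\tag{3}$$
2. *(Self-averaging.) For each $\psi\in\{p,\mu_2,\mu_4-\mu_2\}$,*
$$(1-K/R)\,\psi(\kappa^\star)W^\star\preceq\mathbb E_\pi\big[\psi(C/\|H\delta\|)\,\delta\delta^\top\big]\preceq(1+K/R)\,\psi(\kappa^\star)W^\star.$$
3. *(Amplitude.)*
$$\Big(\mathbb E_\pi\big|\|H\delta\|^2/\bar r^2-1\big|^q\Big)^{1/q}\le K\sigma.$$
4. *(Trace balance.) With $\kappa_\infty=C/\sqrt{\operatorname{Tr}(H^2W_\infty)}$,*
$$|\eta\gamma(\kappa_\infty)\operatorname{Tr}H-2|\le K\sigma^2.$$

Equation (3) is a relative bound, so it controls the flattest directions as well as the sharpest. There is no upper limit on $\eta$. The theorem includes $\eta\lambda_1\gg1$, and it is uniform along $\eta\to\infty$ with $\eta C$ fixed, the scaling that Gollapudi et al. (2026) study for per-sample clipping.

**Why the spectrum does not matter.** The proof first groups eigenvalues of nearly equal size and sums inverse powers of the group energies. This bounds negative moments of the gradient norm without reference to any relaxation time. It then compares exponentially weighted energies across all time scales, which gives concentration. Finally, it shows that each mode has covariance only $O(1/R)$ with the total amplitude, which improves the error from $R^{-1/2}$ to $R^{-1}$.

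The first step is in the spirit of the general relative entropy method (Michel et al., 2005). The weights in the second come from the Volterra kernel of high-dimensional SGD (see Marshall et al., 2024).

**Proposition 4.2 (Both rates are sharp).**

1. *In Theorem 4.1 one can choose $R_0$ and $c=c(\varepsilon)>0$ so that, for every admissible $H$,*
$$c\sigma^2\le\operatorname{Var}_\pi\big(\|H\delta\|^2/\bar r^2\big)\le K\sigma^2.$$
2. *Fix $\omega>2$ with $(\omega-1)\bar\kappa^2\ne1$, which holds for all sufficiently large $\omega$. For $H=I_d$ and large $d$, we have $W_\infty=(1+e_d)W^\star$ with $|e_d|\ge c(\omega)/d$, where $c(\omega)>0$.*

Appendix A proves the results of Section 3, and Appendix B proves those of this section.

## 5 CONCLUSION

At any fixed margin beyond the edge, the closed batch balance describes the true long-run covariance with optimal relative error $O(\lambda_1/\operatorname{Tr}H)$. The true stationary state attracts globally and governs the time averages of a single run. Immediately above the mean-square edge, the closure predicts a state that does not exist.

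Our results concern fixed quadratic geometry. The constants are not optimized, so they do not certify the balance at the moderate effective ranks of existing experiments. The convergence rate in Theorem 3.1 depends on the problem. We do not prove that $\Lambda$ changes sign only once, or that the per-sample closure is accurate.

## A PROOFS FOR EXISTENCE AND ATTRACTION

Write $\mathcal P$ for the transition operator and $\Delta f=f(F(\delta,u))-f(\delta)$. Positive constants $c,K$ may change between lines. In this appendix they may depend on the problem, but not on $\delta$ or $t$.

### A.1 Standard tools

**Anticoncentration** (Carbery & Wright, 2001). A nonzero polynomial $Q$ of degree at most two in a standard Gaussian vector satisfies $\Pr(|Q|\le x\|Q\|_{L^2})\le K\sqrt x$ for all $x>0$, with $K$ absolute.

**Harris' theorem** (Hairer & Mattingly, 2011). Suppose $0\le V<\infty$ and $\mathcal PV\le\theta_0V+K$ with $\theta_0<1$. Suppose also that on each sublevel set of $V$, the measures $\mathcal P(\delta,\cdot)$ dominate a common nonzero measure. Then there is a unique stationary law $\pi$, it satisfies $\pi(V)<\infty$, and for some $\theta<1$,

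$$|\mathcal P^tf(\delta)-\pi(f)|\le K\theta^t(1+V(\delta))\qquad\text{whenever }|f|\le1+V.$$

**Lemma A.1 (Stationary increments).** *Let $\pi$ be stationary, and let $f,V$ be finite $\pi$-almost everywhere.*

(a) *If $\Delta f$ is integrable, then $\mathbb E_\pi\Delta f=0$.*

(b) *If $f,V\ge0$ and $\mathcal PV\le V-f+K$ almost everywhere, then $\pi(f)\le K$.*

*Proof.* For (a), truncate $f$ at $\pm N$ and use dominated convergence. For (b), Jensen's inequality and stationarity give $0\le\pi[(V-f+K)\wedge N-V\wedge N]$. The integrand is at most $K$ and tends to $K-f$, so Fatou's lemma applies. □

### A.2 Proof of Theorem 3.1

**One-step bounds.** Let $\delta\ne0$. Both $F(\delta,u)$ and $A(u)\delta$ lie on the line $\delta+\mathbb Ru$. Their norms lie between $\|\delta\||\sin\angle(u,\delta)|$ and $\|\delta\|(1+K\|u\|^2)$. Since $d\ge2$, either choice $\delta'$ satisfies

$$\mathbb E\exp\Big(\tfrac12\big|\log(\|\delta'\|/\|\delta\|)\big|\Big)\le K.\tag{4}$$

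In particular, $\mathbb R^d\setminus\{0\}$ is invariant and $\Lambda$ is finite. For a unit vector $v$, we have $A(u)v=0$ at $u=v/\sqrt{\eta v^\top Hv}$. Uniform continuity gives, locally uniformly in $\eta$,

$$\inf_{\|v\|=1}\Pr(\|Av\|\le x)>0\qquad\text{for each }x>0.\tag{5}$$

**Drift near zero.** For unit vectors $v,w$, the polynomial $w^\top A(u)v$ has variance at least $\eta^2\lambda_d^2$. Anticoncentration gives $\mathbb E\log|w^\top Av|\ge-K$. Choosing top singular vectors, for any nonzero matrices $M_1,M_2$ of compatible sizes,

$$\mathbb E\log\|M_1AM_2\|\ge\log\|M_1\|+\log\|M_2\|-K.$$

The subadditive sequence $b_t=\mathbb E\log\|A_t\cdots A_1\|$ therefore satisfies $b_{t+t'+1}\ge b_t+b_{t'}-K$. It follows that $t\Lambda\le b_t\le(t+1)\Lambda+K$. The same display gives $b_{t-1}-K\le\mathbb E\log\|A_t\cdots A_1v\|\le b_t$ for unit $v$.

Thus $\ell_t(\delta)=\mathbb E\log\|A_t\cdots A_1\delta\|-t\Lambda$ satisfies

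$$\big|\ell_t(\delta)-\log\|\delta\|\big|\le K,\qquad\mathbb E\ell_t(A\delta)=\ell_{t+1}(\delta)+\Lambda.$$

Put $\ell^-=\liminf_t\ell_t$ and $\ell^+=\limsup_t\ell_t$. By Fatou's lemma, $\mathbb E\ell^-(A\delta)\le\ell^-(\delta)+\Lambda$ and $\mathbb E\ell^+(A\delta)\ge\ell^+(\delta)+\Lambda$. We have $F=A\delta$ outside an event of probability at most $K\|\delta\|^2$. So (4) and Cauchy–Schwarz give

$$\mathcal P\ell^--\ell^-\le\Lambda+K\|\delta\|,\qquad\mathcal P\ell^+-\ell^+\ge\Lambda-K\|\delta\|.\tag{6}$$

**Drift at infinity.** For $\|\delta\|\ge1$, Gaussian integration by parts gives

$$\delta^\top\mathbb E[Su]=\frac1n\sum_ip(C/\|H_i\delta\|)\,\delta^\top H_i\delta\ge c\|\delta\|,$$

where $p(\infty)=1$. Hence $\mathbb E\|F\|^2\le\|\delta\|^2-c\|\delta\|+K$, and $\mathbb E\|F\|\le\|\delta\|-c$ for large $\|\delta\|$. The increment has norm at most $\eta C\|u\|$. We now use the inequality

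$$e^x\le1+x+x^2e^{|x|}.\tag{7}$$

For small $\alpha>0$, it shows that $V_\infty=e^{\alpha\|\delta\|}$ satisfies $\mathcal PV_\infty\le\theta_0V_\infty+K$ with $\theta_0<1$. In particular, $\sup_t\mathbb EV_\infty(\delta_t)<\infty$.

**Minorization.** Let $\mathcal K\subset\mathbb R^d\setminus\{0\}$ be compact. For $a>0$ we have $S(\delta,a\delta)\ge n^{-1}\min(C,a\lambda_d\|\delta\|^2)$. Choose $a_0$ with $\eta a_0S(\delta,a_0\delta)\ge2$ on $\mathcal K$. By uniform continuity, $\eta a_0S(\delta,a_0(\delta-x))\ge1$ for all $\delta\in\mathcal K$ and all $x$ in some ball $\mathcal B$ around zero.

The intermediate value theorem gives $a\in(0,a_0]$ with $\eta aS(\delta,a(\delta-x))=1$. This says that $F(\delta,a(\delta-x))=x$. So $F(\delta,\cdot)$ maps a fixed bounded ball onto a superset of $\mathcal B$, with a Lipschitz constant $L$ that is uniform over $\mathcal K$. Such a map enlarges volume by at most $L^d$, and the Gaussian density is bounded below on that ball. Therefore

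$$\mathcal P(\delta,\cdot)\ge c\operatorname{Leb}|_{\mathcal B}\qquad(\delta\in\mathcal K).\tag{8}$$

**Case $\Lambda>0$.** Let $V_0=e^{-\alpha\ell^+}$ with $\alpha>0$ small. By (4), (6) and (7), $\mathcal PV_0\le(1-\alpha\Lambda/4)V_0$ near zero. Elsewhere $\mathcal PV_0$ is bounded.

So $V=V_0+V_\infty$ satisfies the drift condition of Harris' theorem on $\mathbb R^d\setminus\{0\}$. Its sublevel sets are relatively compact there, so (8) supplies the minorization. This proves uniqueness, the moment bounds and geometric convergence.

For time averages, let $\chi(\delta)$ be the probability of convergence to the $\pi$-mean when starting from $\delta$. Then $\mathcal P\chi=\chi$, and $\chi=1$ holds $\pi$-almost everywhere by Birkhoff's theorem. Convergence in total variation gives $\chi\equiv1$.

**Case $\Lambda\le0$.** Suppose a stationary law charges $\mathbb R^d\setminus\{0\}$. Its normalized restriction $\pi$ to that set is stationary. By (8), $\pi$ charges every punctured neighborhood of zero.

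Put $Y=-\ell^-$. For large $Y$, (5) and (6) give $\mathbb E[\Delta Y\mid\delta]\ge-Ke^{-Y}$ and $\Pr(\Delta Y\ge1\mid\delta)\ge c$. Define $f(y)=y-a-1+e^{a-y}$ for $y\ge a$, and $f(y)=0$ otherwise. This function is convex, with $0\le f'\le1$. On $\{Y\ge a\}$,

$$\Delta f(Y)\ge f'(Y)\Delta Y+e^{a-1-Y}\mathbf 1\{\Delta Y\ge1\}.$$

The conditional mean is at least $(ce^{a-1}-K)e^{-Y}$, which is positive for large $a$. On $\{Y<a\}$ we have $\Delta f(Y)\ge0$. The increment is integrable by (4), so this contradicts Lemma A.1(a).

The time-averaged laws of $\delta_t$ are tight, and their limit points are stationary because $F$ is continuous. They therefore converge to the point mass at zero. The bound on $\mathbb EV_\infty(\delta_t)$ gives $t^{-1}\sum_{k<t}W_k\to0$.

If $\Lambda<0$, then (4), (6) and (7) make $\min(e^{\alpha\ell^-(\delta_t)},v_0)$ a supermartingale for small $\alpha,v_0>0$. It converges almost surely. Its limit is zero, since $W_t\to0$ along a subsequence. Hence $\delta_t\to0$, and uniform integrability gives $W_t\to0$. □

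### A.3 Proof of Proposition 3.2

For $\eta\lambda_1<1$, work in an eigenbasis of $H$ and put $N(\delta)=\sum_j\lambda_j\delta_j^2/(1-\eta\lambda_j)$. Gaussian fourth moments give

$$\mathbb EN(A\delta)-N(\delta)=\eta\|H\delta\|^2\Big(\sum_j\frac{\eta\lambda_j}{1-\eta\lambda_j}-2\Big).$$

Let $Z=N(A\delta)/N(\delta)$. Then $\sup_\delta\mathbb EZ\le1$ for $\eta\le\eta_0^\star$, and $\sup_\delta\mathbb EZ\to1$ as $\eta\downarrow\eta_0^\star$. Also $\log Z\le Z-1-(\log2-\frac12)\mathbf 1\{Z\le\frac12\}$. By (5), $\sup_\delta\mathbb E\log Z<0$ for $\eta\le\eta_0^\star$ and for $\eta$ slightly larger. Iterating gives $\Lambda<0$.

For the second claim all constants are absolute. We use the classical bound $d\Lambda\ge\mathbb E\log|\det A|$. For $\omega\ge2$, put $X=(\eta u^\top Hu-\omega)/(\omega-1)$. Then

$$|\det A|=(\omega-1)|1+X|,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le8\sigma^2,\qquad\mathbb EX^4\le K\sigma^4.$$

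On $\{X\ge-\frac12\}$ we have $\log(1+X)\ge X-X^2$, so this event contributes at least $-8\sigma^2$ to $\mathbb E\log|1+X|$. Its complement has probability at most $K\sigma^4$. Since $\|1+X\|_{L^2}\ge1$, anticoncentration bounds the second moment of the negative part of $\log|1+X|$. Cauchy–Schwarz now gives $d\Lambda\ge\log(\omega-1)-K\sigma^2$. As $\sigma\le1$, the claim follows. □

## B PROOFS FOR THE BATCH BALANCE

From now on, constants and $O(\cdot)$ terms depend only on $\varepsilon$ and on fixed moment orders. We enlarge $R_0$ finitely many times. Proposition 3.2 gives $\Lambda>0$. Unconditional expectations refer to $\delta\sim\pi$ and an independent $u$.

### B.1 Normalization and scalar coefficients

In an eigenbasis of $H$, put

$$a_j=\frac{\lambda_j}{\operatorname{Tr}H},\qquad g=\frac{H\delta}{\bar r},\qquad\xi_j=\frac{g_j}{\sqrt{a_j}},\qquad y_j=\xi_j^2,\qquad T=\|g\|^2=\sum_ja_jy_j.$$

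Thus $\sum a_j=1$, $a_j\le1/R$ and $\sum a_j^2=\sigma^2$. With $s=\omega\operatorname{clip}_{\bar\kappa}(u^\top g)$, the update reads

$$\Delta\xi_j=-s\sqrt{a_j}\,u_j,\qquad\Delta y_j=-2sg_ju_j+a_js^2u_j^2.\tag{9}$$

Let $\kappa=\bar\kappa/\sqrt T$ and $\zeta=u^\top g/\|g\|$. Define the following functions of $T$:

$$P=\omega p(\kappa),\qquad M=\omega^2T\mu_2(\kappa),\qquad B=\omega^2(\mu_4-\mu_2)(\kappa),\qquad h=\frac M{2P}=T\frac{\gamma(\kappa)}{\gamma(\bar\kappa)}.$$

Splitting $u$ along $g$ gives $\mathbb E[su\mid g]=Pg$ and $\mathbb E[s^2uu^\top\mid g]=MI+Bgg^\top$, as in Anonymous (2026, Eqs. 18–19). Hence, exactly,

$$\mathbb E[\Delta y_j\mid g]=2a_jP(h-y_j)+a_j^2By_j.\tag{10}$$

Call a function $\Phi$ of $T$ *regular* if $|\Phi(1)|+|\Phi'(1)|\le K$ and

$$|\Phi(T)-\Phi(1)-\Phi'(1)(T-1)|\le K(T-1)^2(1+T^{-2})\qquad(T>0).$$

**Lemma B.1 (Bounds uniform in the step size).** *There is $\nu=\nu(\varepsilon)\in(0,\frac12]$ such that the following hold.*

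(a) *We have $c\le\omega\bar\kappa\le K$, $|s|\le K$ and $|s|\le K\sqrt M\max(1,|\zeta|)$. Moreover,*
$$0\le B\le2M/T\le K/T,\qquad c\min(1,T^{-1/2})\le P\le KT^{-1/2},\qquad P\le2h/T.$$

(b) *The function $h$ increases, $h/T$ strictly decreases, $h(1)=1$ and $0<h'(1)\le1-\nu$. Also $h\le T^{1-\nu}$ for $T\ge1$, $h\ge2^\nu T$ for $T\le\frac12$, and*
$$|h-1|\le\big(1-\tfrac\nu2\min(1,T)\big)|T-1|.\tag{11}$$

(c) *For $\psi\in\{1,p,\mu_2,\mu_4-\mu_2\}$, the functions $h$, $T/P$, $\psi(\kappa)/\psi(\bar\kappa)$ and $\psi(\kappa)/(\psi(\bar\kappa)P)$ are regular.*

*Proof.* We have

$$p=\int_0^\kappa2\phi(x)\,dx,\qquad\mu_2=\int_0^\kappa2x(1-p(x))\,dx,\qquad\mu_4-\mu_2=\int_0^\kappa4x^2\phi(x)\,dx\le2\mu_2.$$

So $p/\kappa$, $\mu_2/\kappa^2$ and $(\mu_4-\mu_2)/\kappa^3$ extend to smooth, positive, bounded functions on $[0,\infty)$. Also $\bar\kappa\le\kappa_\varepsilon:=\gamma^{-1}(2/(2+\varepsilon))$. This bounds $\omega\bar\kappa=2\bar\kappa/\gamma(\bar\kappa)$ on both sides. The rest of (a) follows from $p\asymp\min(1,\kappa)$, $\mu_2\asymp\min(1,\kappa^2)$ and $p=\mathbb E[\zeta\operatorname{clip}_\kappa(\zeta)]\le\sqrt{\mu_2}$.

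For (b), we begin as in Anonymous (2026). The ratio $\mu_2'/p'=\kappa(1-p)/\phi$ strictly increases, by the Gaussian tail bound $(1-p)/2>\kappa\phi/(1+\kappa^2)$. Thus $\gamma<\mu_2'/p'$, which gives $\gamma'>0$. Further, $\kappa\mu_2'\le2\mu_2$. So $\mathfrak e=\kappa\gamma'/\gamma$ takes values in $(0,2)$, and it is continuous with $\mathfrak e(0)=1$.

Let $2\nu$ be the minimum of $\mathfrak e$ on $[0,\sqrt2\kappa_\varepsilon]$. Then $d\log(h/T)/d\log T=-\mathfrak e/2$ lies in $(-1,0)$, and it is at most $-\nu$ for $T\ge\frac12$. This proves everything in (b) before (11). For (11), use $h-1\le(1-\nu)(T-1)$ on $[1,\infty)$, $h\ge T^{1-\nu}\ge T+\nu T(1-T)$ on $[\frac12,1]$, and $2^\nu-1\ge\nu/2$ on $(0,\frac12]$.

The functions in (c) are jointly smooth in $(\bar\kappa,T)$ on the compact set $[0,\kappa_\varepsilon]\times[\frac12,2]$. For all $T$ they are bounded by $K(T^{3/2}+T^{-3/2})$. These two facts give regularity. □

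### B.2 The iterates stay away from the origin

**Lemma B.2 (Drift of one spectral block).** *Fix $k\ge2$ and $\rho\in(0,1)$, and put $\vartheta=(1-\rho)/(1+\rho)$. There are $N_0,c_0>0$, depending only on $k$ and $\rho$, with the following property. Let $b$ be a set of $N\ge N_0$ indices with $\max_ba_j\le(1+\rho)\min_ba_j$. Put*

$$\alpha_b=\sum_{j\in b}a_j,\qquad w_b=\frac1N\sum_{j\in b}y_j,\qquad\widehat P=\min(P,c_0R).$$

*Whenever $w_b>0$,*

$$N\,\mathbb E[\Delta(w_b^{-k})\mid g]\le2(1+\rho)\alpha_b\big[P(\vartheta h)^{-k}-\widehat Pw_b^{-k}\big].\tag{12}$$

*Proof.* All expectations in this proof are conditional on $g$. Let $D=\operatorname{diag}(a_j)_{j\in b}$ and $v=D^{1/2}u_b$, where a subscript $b$ restricts a vector to the block. Put $X=s\|v\|/\|\xi_b\|$ and $\Theta=\cos\angle(\xi_b,v)$. By (9), one step multiplies $w_b$ by

$$Z=1-2X\Theta+X^2.$$

Set $\chi=M\alpha_b/(Nw_b)$. The conditional moment identities, Lemma B.1(a) and Cauchy–Schwarz give

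$$\mathbb EX^2\ge\chi,\qquad\mathbb EX^4\le K\chi^2,\qquad\mathbb E[X\Theta]=P\frac{\|g_b\|^2}{\|\xi_b\|^2}\le(1+\rho)\frac{P\alpha_b}N.\tag{13}$$

Since $D$ has condition number at most two,

$$\Theta^2\le2\cos^2\angle(u_b,D^{1/2}\xi_b),\qquad1-\Theta^2\ge\tfrac12\sin^2\angle(u_b,D^{-1/2}\xi_b).$$

The squared cosine has law $\operatorname{Beta}(\frac12,\frac{N-1}2)$. The squared sine has law $\operatorname{Beta}(\frac{N-1}2,\frac12)$, whose negative moments of any fixed order are bounded for large $N$. Hence $\Gamma=|\Theta|(1-|\Theta|)^{-k-2}$ satisfies $\mathbb E\Gamma^2\le K/N$ for large $N$.

Write $Z=(1+X^2)(1-x)$, where $x=2X\Theta/(1+X^2)$ and $|x|\le|\Theta|$. Expanding $(1-x)^{-k}$ to second and to first order gives, respectively,

$$Z^{-k}\le1-kX^2+2kX\Theta+K(X^4+X^2\Gamma),\qquad Z^{-k}\le\frac1{1+X^2}+k\Gamma.\tag{14}$$

For the first bound we also used $(1+X^2)^{-k}\le1-kX^2+KX^4$ and $|X|\big(1-(1+X^2)^{-k-1}\big)\le KX^2$.

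*Small relative steps.* Choose $\chi_0$ small and $N_0$ large. For $\chi\le\chi_0$, the remainder in the first bound of (14) has mean at most $K\chi(\chi_0+N^{-1/2})\le k\rho\chi$. Using (13) and $M=2Ph$,

$$Nw_b^{-k}(\mathbb EZ^{-k}-1)\le2(1+\rho)\alpha_bP\cdot kw_b^{-k-1}(w_b-\vartheta h).$$

By convexity, $kw_b^{-k-1}(w_b-\vartheta h)\le(\vartheta h)^{-k}-w_b^{-k}$. This implies (12).

*Large relative steps.* For $\chi>\chi_0$, (13) and the Paley–Zygmund inequality give $\Pr(X^2\ge\chi_0/2)\ge c$. After enlarging $N_0$, the second bound of (14) gives $\mathbb EZ^{-k}\le1-4c_0$ for some $c_0>0$. Since $N\ge R\alpha_b$, the left side of (12) is at most $-4c_0R\alpha_bw_b^{-k}$. This again implies (12). □

**Proposition B.3 (Negative moments).** *For each $k\ge2$ and all $R\ge R_0(\varepsilon,k)$, we have $\mathbb ET^{-k}\le K$.*

*Proof.* Choose $\rho$ so that $\vartheta^4=2^{-\nu}$. Partition the indices into the blocks

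$$\{j:a_1(1+\rho)^{-m-1}<a_j\le a_1(1+\rho)^{-m}\},\qquad m\ge0.$$

Discard the blocks with fewer than $N_0$ indices. Their total weight is at most $N_0(1+\rho)/(\rho R)$, which is at most $\rho$ for large $R$. So the retained weight $\alpha=\sum_b\alpha_b$ is at least $1-\rho$. Since $\sum_b\alpha_bw_b\le(1+\rho)T$, Jensen's inequality gives $\sum_b\alpha_bw_b^{-k}\ge\alpha\vartheta^kT^{-k}$.

Let $V=\sum_b|b|\,w_b^{-k}$, summed over the retained blocks. After one step from any nonzero state, every $w_b$ is almost surely positive, so $V$ is finite $\pi$-almost everywhere. With $x=h/T$, summing (12) gives

$$\mathcal PV-V\le2(1+\rho)\alpha\vartheta^kT^{-k}\big[P(\vartheta^2x)^{-k}-\widehat P\big].$$

For $T>\frac12$, the right side is at most $KPh^{-k}\le K$.

For $T\le\frac12$ we have $x\ge2^\nu$, so $\vartheta^2x\ge\sqrt x$. By Lemma B.1,

$$P(\vartheta^2x)^{-k}\le P/x\le\min(2,2^{-\nu}P),\qquad P\ge c.$$

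Once $c_0R\ge3$, the bracket is at most $-c$, whichever value $\widehat P$ takes. Thus $\mathcal PV\le V-cT^{-k}+K$, and Lemma A.1(b) finishes the proof. □

### B.3 Concentration of the amplitude

Define the gate-weighted expectation $\widetilde{\mathbb E}f=\mathbb E[Pf]/\mathbb EP$. Write $\|\cdot\|_m$ for its $L^m$ norm.

**Lemma B.4 (Moment bounds).** *For large $R$, the variables $y_j,T,1/T,P,1/P,B$ have bounded moments of any fixed order under both $\mathbb E$ and $\widetilde{\mathbb E}$, uniformly in $j$. Moreover,*

$$c\le\mathbb EP\le K,\qquad\|f\|_{L^m(\pi)}\le K\|f\|_{2m},\qquad\|f\|_m\le K\|f\|_{L^{2m}(\pi)}.$$

*Proof.* Proposition B.3 and Lemma B.1(a) bound the $\mathbb E$-moments of $1/T$, $P$ and $B$. For an integer $m\ge1$, expanding (9) with $|s|\le K$ gives

$$\mathbb E[\Delta(y_j^m)\mid g]\le-2ma_jPy_j^m+Ka_j(1+y_j)^{m-1}.$$

All positive moments are finite by Theorem 3.1. Stationarity therefore gives $\mathbb E[P(1+y_j)^m]\le K\,\mathbb E(1+y_j)^{m-1}$. Since $1/P\le K\sqrt{1+T}$,

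$$\widetilde{\mathbb E}(1+y_j)^m\le K\,\widetilde{\mathbb E}\big[\sqrt{1+T}\,(1+y_j)^{m-1}\big].$$

Let $Y=\max_j\|1+y_j\|_m$, so that $\|1+T\|_m\le Y$. Hölder's inequality gives $Y^m\le KY^{m-1/2}$, and hence $Y\le K$. This bounds the weighted moments of $y_j$, $T$ and $1/P$. Finally $1/\mathbb EP=\widetilde{\mathbb E}[1/P]\le K$, and Cauchy–Schwarz gives the two norm comparisons. These transfer all the moment bounds. □

Put $\bar y_j=y_j-1$. For $z\ge0$, define

$$U_z=\sum_ja_je^{-2a_jz}\bar y_j,\qquad J(z)=2\sum_ja_j^2e^{-2a_jz},\qquad v(z)=\sum_ja_j^3e^{-2a_jz}.$$

Then $U_0=T-1$, $\int_0^\infty J=1$, $\int_0^\infty v=\sigma^2/2$, $v\le\sigma^2$ and $J^2\le4v$. By (9) and (10),

$$\Delta U_z=-2s\sum_ja_je^{-2a_jz}g_ju_j+s^2\sum_ja_j^2e^{-2a_jz}u_j^2,\tag{15}$$

$$\mathbb E[\Delta U_z\mid g]=P\big(\partial_zU_z+J(z)(h-1)\big)+B\sum_ja_j^3e^{-2a_jz}y_j.\tag{16}$$

Given $g$, the first sum in (15) is Gaussian with variance $\sum_ja_j^3e^{-4a_jz}y_j$. By Lemma B.4 and Minkowski's inequality, $\Delta U_z$ is $O(\sqrt{v(z)})$ in every fixed $L^m$ norm. Likewise, the last term of (16) is $O(v(z))$.

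*Proof of Theorem 4.1, part 3.* Let $q$ be even and $f(z)=\|U_z\|_q$. Stationarity gives

$$0=\mathbb E\Delta(U_z^q)\le q\,\mathbb E[U_z^{q-1}\Delta U_z]+K\,\mathbb E\big[U_z^{q-2}(\Delta U_z)^2+(\Delta U_z)^q\big].$$

Insert (16) and divide by $\mathbb EP$. Then apply Hölder's inequality under $\widetilde{\mathbb E}$, attaching each factor $1/P$ to the increment or to the last term of (16). This yields

$$-(f^q)'\le qJf^{q-1}\|h-1\|_q+K\big(vf^{q-1}+vf^{q-2}+v^{q/2}\big).$$

Wherever $f\ge\sigma$, it follows that $-f'\le J\|h-1\|_q+Kv/\sigma$. Also $f(z)\to0$ as $z\to\infty$. Integrating from any $z$ to the first later point where $f\le\sigma$ gives

$$f_0:=\|T-1\|_q\le\sup_zf(z)\le\|h-1\|_q+K\sigma.\tag{17}$$

The contraction in (11) degenerates at $T=0$, and here we use the negative moments. Let $T_-=\min(1,T)$. By (11) and (17),

$$\tfrac\nu2\,\widetilde{\mathbb E}\big[T_-|T-1|^q\big]\le f_0^q-\|h-1\|_q^q\le K\sigma f_0^{q-1}.$$

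By Hölder's inequality and Lemma B.4,

$$f_0^q\le\big(\widetilde{\mathbb E}[T_-|T-1|^q]\big)^{\frac q{q+1}}\big(\widetilde{\mathbb E}[T_-^{-q}|T-1|^q]\big)^{\frac1{q+1}}\le K(\sigma f_0^{q-1})^{\frac q{q+1}}.$$

Thus $f_0\le K\sqrt\sigma$. Applying this bound with $2q$ in place of $q$ shows that $\{T<\frac12\}$ has weighted probability at most $K\sigma^q$. On that event $|h-1|\le1$, so (11) gives $\|h-1\|_q\le(1-\nu/4)f_0+K\sigma$. Substituting in (17),

$$\|T-1\|_q\le\sup_z\|U_z\|_q\le K\sigma.\tag{18}$$

Since $q$ was an arbitrary even integer, Lemma B.4 transfers the bound to $\pi$. □

### B.4 The covariance to order $1/R$

*Proof of Theorem 4.1, parts 1, 2 and 4.*

**Means.** Stationarity and (10) give $\widetilde{\mathbb E}\bar y_j=\widetilde{\mathbb E}(h-1)+O(a_j)$. Regularity and (18) give $\widetilde{\mathbb E}(h-1)=h'(1)\widetilde{\mathbb E}(T-1)+O(\sigma^2)$. Sum the first identity with weights $a_j$ and use $h'(1)\le1-\nu$. This gives

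$$\widetilde{\mathbb E}(T-1)=O(\sigma^2),\qquad\widetilde{\mathbb E}\bar y_j=O(1/R).\tag{19}$$

**Correlations.** For $j\ne l$, we have $\mathbb E[s^2u_ju_l\mid g]=Bg_jg_l$. Integration by parts in $u_j$ gives

$$\big|\mathbb E[s^3u_ju_l^2\mid g]\big|=3\omega|g_j|\,\mathbb E\big[s^2\mathbf 1\{|\zeta|<\kappa\}u_l^2\mid g\big]\le KP|g_j|.$$

Here we used $\mathbb E[\mathbf 1\{|\zeta|<\kappa\}u_l^2\mid g]\le p(\kappa)$. Indeed, this expectation is a convex combination of $p$ and $\mathbb E[\zeta^2;|\zeta|<\kappa]=p-2\kappa\phi(\kappa)$. Expanding (9) therefore gives

$$\big|\mathbb E[\Delta y_j\Delta y_l\mid g]\big|\le Ka_ja_l(By_jy_l+Py_j+Py_l+1).$$

For $j=l$, (9) gives $\mathbb E(\Delta y_j)^2\le Ka_j$. Stationarity of $\bar y_j\bar y_l$, together with (10) and Lemma B.4, now yields

$$(a_j+a_l)\widetilde{\mathbb E}[\bar y_j\bar y_l]=a_l\widetilde{\mathbb E}[\bar y_j(h-1)]+a_j\widetilde{\mathbb E}[\bar y_l(h-1)]+O\big((a_j+a_l)^2+a_j\mathbf 1_{j=l}\big).$$

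Put $\Xi_j=\widetilde{\mathbb E}[\bar y_j(T-1)]$ and $\Xi=\max_j|\Xi_j|$. By regularity, Hölder's inequality and (18), $\widetilde{\mathbb E}[\bar y_j(h-1)]=h'(1)\Xi_j+O(\sigma^2)$. Hence

$$|\widetilde{\mathbb E}[\bar y_j\bar y_l]|\le(1-\nu)\Xi+K/R+K\mathbf 1_{j=l}.$$

Since $\Xi_j=\sum_la_l\widetilde{\mathbb E}[\bar y_j\bar y_l]$, we obtain $\Xi\le(1-\nu)\Xi+K/R$. Therefore $\Xi\le K/R$.

**Removing the weight.** Combining this with (18) and (19), every regular $\Phi$ satisfies

$$\widetilde{\mathbb E}\Phi(T)=\Phi(1)+O(\sigma^2),\qquad\widetilde{\mathbb E}[\Phi(T)y_j]=\Phi(1)+O(1/R).$$

Now use $\mathbb Ef=\widetilde{\mathbb E}[f/P]/\widetilde{\mathbb E}[1/P]$ and Lemma B.1(c). For $\psi\in\{1,p,\mu_2,\mu_4-\mu_2\}$,

$$\mathbb ET=1+O(\sigma^2),\qquad\mathbb E[\psi(\kappa)y_j]=\psi(\bar\kappa)\big(1+O(1/R)\big).\tag{20}$$

Part 4 follows, because $\omega\gamma(\kappa_\infty)=2h(\mathbb ET)/\mathbb ET$.

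The transition kernel commutes with sign changes of eigencoordinates. By uniqueness, $\pi$ is invariant under them, so $\mathbb E[\psi(\kappa)\delta\delta^\top]$ is diagonal. Its entries are determined by (20) and $\delta_j^2=\bar r^2y_j/(\lambda_j\operatorname{Tr}H)$.

**Comparison with the closed balance.** Put $y_j^\star=\lambda_j\operatorname{Tr}(H)W_{jj}^\star/\bar r^2$ and $T^\star=(\bar\kappa/\kappa^\star)^2$. With all coefficients evaluated at $T^\star$, (2) reads

$$y_j^\star=\frac h{1-a_jB/(2P)},\qquad T^\star=\sum_ja_jy_j^\star,$$

and the denominators are positive. So $T^\star\ge h$, which gives $T^\star\ge1$ and $B/(2P)\le2h/T^\star\le2$. Consequently

$$1\le(T^\star)^\nu\le T^\star/h\le(1-2/R)^{-1}.$$

Thus $T^\star$, $y_j^\star$ and $\psi(\kappa^\star)/\psi(\bar\kappa)$ are all $1+O(1/R)$. Together with (20), this proves parts 1 and 2. □

### B.5 Proof of Proposition 4.2

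**Part 1.** Only the lower bound remains. Fix $g$ with $T\ge\frac12$. The half-space $\{\zeta>\kappa\}$ has probability at least $c$, and on it $s=\omega\bar\kappa\ge c$. There, (15) agrees with a quadratic polynomial $Q(u)$. Its odd and even parts are orthogonal, so

$$\mathbb E[Q^2\mid g]\ge c\sum_ja_j^3e^{-4a_jz}y_j.$$

By anticoncentration, $Q^2\ge c\,\mathbb E[Q^2\mid g]$ on a subset carrying at least half the probability of the half-space. Also $\mathbb E[y_j;T\ge\frac12]\ge\frac12$ for large $R$, by (18), (20) and Lemma B.4. Therefore

$$\int_0^\infty\mathbb E(\Delta U_z)^2\,dz\ge c\sigma^2.$$

Stationarity gives $\mathbb E(\Delta U_z)^2=-2\mathbb E[U_z\Delta U_z]$. Insert (16), integrate in $z$, and use (11) and (18). With $f_0=\|T-1\|_2$,

$$c\sigma^2\le K(f_0^2+\sigma f_0+\sigma^3)\le K(\sigma f_0+\sigma^3).$$

So $f_0\ge c\sigma$ for large $R$. By Cauchy–Schwarz and the moment bounds,

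$$f_0^2\le K\|T-1\|_{L^2(\pi)}\|P(T-1)\|_{L^2(\pi)}\le K\sigma\|T-1\|_{L^2(\pi)}.$$

Hence $\mathbb E(T-1)^2\ge c\sigma^2$. Since $(\mathbb ET-1)^2=O(\sigma^4)$, the claim follows.

**Part 2.** Constants may now depend on $\omega$, and $a_j=1/d$. Put $G=M-2PT=2P(h-T)$. Summing (10), and its closed counterpart, gives

$$\mathbb E\big[G(T)+B(T)T/d\big]=0,\qquad G(T^\star)+B(T^\star)T^\star/d=0.$$

We have $G(1)=0$ and $G'(1)=2P(1)(h'(1)-1)<0$. Expand both equations at $T=1$ and subtract. The remainders are controlled by $|G|\le K(1+\sqrt T)$, $BT\le K$, (18) and $T^\star=1+O(1/d)$. The result is

$$\mathbb ET-T^\star=-\frac{G''(1)}{2G'(1)}\,\mathbb E(T-1)^2+O(d^{-3/2}).$$

Direct differentiation gives $M'=\omega^2(p-2\kappa\phi)$ and $(PT)'=\omega(p-\kappa\phi)$, and then

$$G''(1)=\omega\bar\kappa\phi(\bar\kappa)\big(1-(\omega-1)\bar\kappa^2\big)\ne0.$$

Part 1 now gives $|\mathbb ET-T^\star|\ge c/d$ for large $d$. By symmetry, $W_\infty=(\mathbb ET/T^\star)W^\star$, which proves the bound. Finally, $\omega\bar\kappa$ stays bounded as $\omega\to\infty$, so $(\omega-1)\bar\kappa^2\to0$. The hypothesis therefore holds for all large $\omega$. □
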